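\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Model-Free Performance-Barrier Event-Triggered Control of $2\times2$ Hyperbolic PDEs and Other Uniformly Stabilizable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance-barrier event-triggered control of PDEs relies on a model of the plant. We show that the model can be replaced by a bound on what model-based control can achieve. Consider all linear time-invariant plants with $m$ inputs whose transfer function is bounded by $K$ on $\re s>\omega$, and which each have their own linear controller with closed-loop bound $K$ on $\re s>-\mu$. For every rate $0<\gamma<\mu$ we construct one Zeno-free event-triggered output feedback for this whole class. For every initial state and disturbance, its performance barrier is at most $K^\kappa$ times that of any other input, even one chosen with knowledge of the plant and of the future. The exponent $\kappa$ depends only on $m$ and on the rates, not on the order, the bandwidth or the number of unstable modes. The stabilizability hypothesis is necessary, up to an arbitrarily small loss of rate. There is a minimum dwell-time if the linear controllers have a common bandwidth bound. For $2\times2$ hyperbolic PDEs whose speeds, couplings, reflections, input gain and constant input delay are unknown within known bounds, we obtain exponential input-to-state stability with a linear gain, at any rate and for reflections of any size. A minimum dwell-time holds under Lipschitz bounds on the coefficients and a rate-dependent bound on the reflections. The controller contains an optimization over the plant class, whose computational cost is not addressed.
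\end{abstract}

\section{Introduction}

In event-triggered control (ETC) the input is piecewise constant, and the instants at which it changes, the \emph{events}, are selected from the measurements \cite{tabuada}. A design is \emph{Zeno-free} if events do not accumulate. It has a \emph{minimum dwell-time} if they are uniformly separated. Performance-barrier ETC (P-ETC), due to Ong and Cort\'es \cite{ong}, asks only that a measure of the state stay below an exponentially decaying curve. State-feedback versions for partial differential equations (PDEs) appear in \cite{rathnayake,zhang}.

Somathilake and Diagne \cite{source} gave an output-feedback version for $2\times2$ hyperbolic PDEs whose reflection coefficients satisfy $|\rho q|\le1/2$. Since the initial state is not measured, they build the barrier from the running maximum of a measured functional. They propose extending this idea to other observer-based designs. Observer-based ETC of abstract systems with bounded input and output operators has since been studied in \cite{baloul}. All these designs need the model, including the transport speeds, which are seldom known exactly in canals, pipelines or roads. We ask whether a barrier that can be kept with a model can also be kept without one.

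Adaptive control gives partial answers. The output-feedback designs for hyperbolic PDEs in \cite{anfinsen} take the transport delays as known. The identifier of \cite{wang} recovers an unknown delay from noise-free measurements of the distributed state. Universal controllers \cite{martensson,logemann} need very little prior information, but give no uniform bound on transients or on the effect of noise. Multiple-model controllers do achieve finite gains, by covering the plant set with finitely many small neighborhoods \cite{anderson,buchstaller}. Hyperbolic plants with uncertain speeds have no such cover in the gap metric. Indeed, if two round-trip times $T$ and $T'$ differ at all, the reflected waves have opposite phases at the frequency $\pi/|T-T'|$. For $|\rho q|>1$, no linear time-invariant controller even tolerates small input delays \cite{lrw,auriol}. For unknown finite-dimensional plants in discrete time, the bounds of \cite{chen,ghai} are exponential in the state dimension.

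We answer the question for linear time-invariant plants with finitely many inputs and outputs.
\begin{itemize}
\item Suppose that the plants of a family share an open-loop bound, and that each has its own linear controller with a common closed-loop bound. Then one event-triggered controller keeps, up to a factor polynomial in these bounds, every barrier of a smaller rate that any input could have kept (Theorem~\ref{thm:main}). No compactness of the family is assumed.
\item The common closed-loop bound is necessary, at every rate below that of the barrier (Theorem~\ref{thm:converse}).
\item For the plant of \cite{source} with unknown coefficients in known bounds, one controller gives exponential input-to-state stability (ISS) at any prescribed rate $\gamma$, with no smallness condition on $\rho q$. It has a minimum dwell-time if the coefficients are uniformly Lipschitz and $|\rho q|\e^{\gamma T}$ is uniformly below one (Theorem~\ref{thm:pde}).
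\end{itemize}

The difficulty is that no probe of finite energy excites all frequencies above the noise level. We therefore probe with a signal whose power spectrum is a smoothed spectrum of the recent data. Then the fitted model can be wrong only at frequencies where the noise is comparable to the signal, and the damage done there can be charged to the noise. The controller of the fitted model need not stabilize the true plant.

Several ingredients are borrowed. The running maximum comes from \cite{source}. Shaping an experiment according to the intended use of the model goes back to \cite{gevers}, and reinjecting measured signals is the basis of iterative feedback tuning \cite{ift}. Probes of geometrically growing size are used in \cite{chen}, and alternating estimation and control phases in \cite{miller}. Comparison with a clairvoyant input is the criterion of competitive control \cite{goel}, studied there for known plants.

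Section~\ref{sec:prelim} defines the plant class and collects the tools. Section~\ref{sec:petc} gives the controller and the general theorems. Section~\ref{sec:pde} treats hyperbolic PDEs, and Section~\ref{sec:concl} concludes.

\subsection{Notations}
Signals are real, locally square integrable, and zero before the initial time. We write $\|z\|_a=\|\e^{-at}z\|_{L^2(\mathbb R)}$ and $z_{|\tau}=z1_{t<\tau}$. The two-sided Laplace transform of $z$ is $\hat z$. The space $H_a$ consists of the bounded analytic matrix functions on $\re s>a$, with the supremum of the operator norm. Each $F\in H_a$ acts on signals as a causal shift-invariant operator, with $\|Fz\|_a\le\|F\|_{H_a}\|z\|_a$. Transfer functions are real unless stated otherwise. We say that $F$ \emph{has delay} $h$ if $\e^{hs}F\in H_a$. In that case $\|F(s)\|\le\e^{-h(\re s-a)}\|F\|_{H_a}$. Block rows and columns are written $[X,Y]$ and $[X;Y]$. The norm $\|(u,v)[t]\|$ is the spatial $L^2$ norm at time $t$.

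In Sections~\ref{sec:prelim} and~\ref{sec:petc}, the constants in $\lesssim$ and $O(1)$ depend only on the number of inputs $m$ and on the rates $\omega,\mu,\beta,\gamma$. Since $K\ge2$, they can be absorbed into $K^{O(1)}$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

A plant with $m$ inputs and $p$ measured outputs is a relation
\begin{equation}\label{plant}
y=GU+y_0 .
\end{equation}
The arbitrary signal $y_0$ collects the effects of the initial state, the disturbances and the measurement noise. Put $z=[y;U]$, so that \eqref{plant} reads $[I,-G]z=y_0$. Fix $\omega\ge0$ and $0<\gamma<\beta<\mu$, and define
\begin{equation}\label{V}
V[z](t)=\Big(\int_0^t\e^{-2\beta(t-s)}|z(s)|^2ds\Big)^{1/2},\qquad
\varrho[z](t)=\max_{0\le s\le t}\e^{\gamma s}V[z](s).
\end{equation}
As in \cite{source}, we call $\e^{-\gamma t}\varrho[z](t)$ the \emph{performance barrier}. Here it is computed without an observer. A \emph{comparison trajectory} is any $z^*=[GU^*+y_0;U^*]$. The input $U^*$ may depend on $G$ and on all of $y_0$, and need not be piecewise constant. We seek one event-triggered controller and one constant $\Gamma$ such that
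\begin{equation}\label{goal}
\varrho[z](t)\le\Gamma\,\varrho[z^*](t)\qquad\text{for all $t\ge0$, all $y_0$ and all comparison trajectories $z^*$,}
\end{equation}
for every plant in a given class.

Since $\beta>\gamma$, we have
\begin{equation}\label{rhoL2}
\varrho[z^*](t)\le\|z^*_{|t}\|_{-\gamma}.
\end{equation}
Hence \eqref{goal} gives $V[z](t)^2\le\Gamma^2\int_0^t\e^{-2\gamma(t-s)}|z^*(s)|^2ds$. Multiplying by $\e^{2\alpha t}$ and integrating, we get
\begin{equation}\label{L2}
\|z\|_{-\alpha}\le\Gamma\sqrt{\tfrac{\beta-\alpha}{\gamma-\alpha}}\;\|z^*\|_{-\alpha},\qquad0\le\alpha<\gamma .
\end{equation}
In particular, \eqref{goal} bounds the ratio of the quadratic cost to its clairvoyant optimum.

\subsection{Continuous-Time Model-Based Control}
A linear controller $U=Cy$ produces the closed-loop matrix
\begin{equation}\label{PC}
P=[I;C](I-GC)^{-1}[I,-G],
\end{equation}
which maps output and input disturbances to $z$. It satisfies
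\begin{equation}\label{P}
[I,-G]P=[I,-G],\qquad P[G;I]=0 .
\end{equation}
Following the input--output parametrization of controllers \cite{furieri}, we work with these identities. They imply $P^2=P$. They also imply $P=[X;Y][I,-G]$ and $X-GY=I$, where $[X;Y]$ is the first block column of $P$. We denote the two block rows of $P$ by $P_y$ and $P_u$.

\begin{definition}\label{def:class}
For $K\ge2$ and $1\le\Omega\le\infty$, the class $\mathcal G(K,\Omega)$ consists of the $p\times m$ functions $G$ with $\|G\|_{H_\omega}\le K$ for which \eqref{P} has a solution with
\[
\|P\|_{H_{-\mu}}\le K,\qquad \|sP_u\|_{H_\omega}\le\Omega .
\]
The last condition bounds the bandwidth of the controller. It is void if $\Omega=\infty$.
\end{definition}

The next proposition gives a test for membership. It is a quantitative form of the known relations between graphs, finite-cost conditions and stabilizability \cite{georgiou,weiss}.

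\begin{proposition}\label{prop:test}
Let $G\in H_\omega$ and $\mu>0$. Suppose that for every $\tau>0$ and every $\zeta=[GU;U]$ there is $\tilde\zeta=[G\tilde U;\tilde U]$ with
\begin{equation}\label{ext}
\tilde\zeta_{|\tau}=\zeta_{|\tau},\qquad\|\tilde\zeta\|_{-\mu}\le\Gamma_0\|\zeta_{|\tau}\|_{-\mu}.
\end{equation}
Then \eqref{P} has a solution with $\|P\|_{H_{-\mu}}\le1+\Gamma_0$.
\end{proposition}

\begin{proof}
Property \eqref{ext} extends to complex signals. The signals $[GU;U]$ with finite $\|\cdot\|_{-\mu}$ form a nonzero closed subspace that is invariant under right shifts. By the Beurling--Lax theorem \cite{lax}, it is the range of an isometry $\Theta\in H_{-\mu}$, with $k$ columns, say. We have $\Theta=[G;I]\Theta_u$, where $\Theta_u$ is the lower block. Since $\Theta$ has generic rank $k$, it follows that $k\le m$.

Apply \eqref{ext} with $\tau=1$ to a unit step in each input. This gives a $k\times m$ function $\Xi$, bounded for real $s\to+\infty$, with $\Theta_u\Xi=I/s+O(\e^{-s})$. Hence $k=m$ and $\Theta_u(s)^{-1}=O(s)$ along the real axis. Suppose that $\|g\|_{-\mu}<\infty$ and that $\Theta g$ vanishes on $[0,\tau]$. Then $\hat g(s)=O(s\e^{-\tau s})$. Thus $g$ vanishes on $[0,\tau]$, by the classical formula $\limsup_{s\to+\infty}s^{-1}\ln|\hat g(s)|=-\inf\operatorname{supp}g$.

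Now apply \eqref{ext} to $\zeta=\Theta g$, and write $\tilde\zeta=\Theta\tilde g$. By the preceding step $\tilde g_{|\tau}=g_{|\tau}$, so
\[
\|g_{|\tau}\|_{-\mu}\le\|\tilde g\|_{-\mu}=\|\tilde\zeta\|_{-\mu}\le\Gamma_0\|(\Theta g)_{|\tau}\|_{-\mu}.
\]
By translation and density, $\|g\|_{-\mu}\le\Gamma_0\|(\Theta g)_{|0}\|_{-\mu}$ for all $g$ of finite norm supported in $(-\infty,0]$. The Toeplitz corona theorem \cite{nagy} states that, under this inequality, $\Theta$ has a left inverse $\Lambda\in H_{-\mu}$ of norm at most $\Gamma_0$. Then $P=I-\Theta\Lambda$ satisfies \eqref{P}, because $[I,-G]\Theta=0$, $P\Theta=0$ and $\det\Theta_u\not\equiv0$. Averaging $P(s)$ with $\overline{P(\bar s)}$ makes it real.
\end{proof}

We shall truncate impulse responses. For $F\in H_\omega$ and $\psi\in C_c^\infty(\mathbb R)$, let $\mathcal T_\psi F$ be the Laplace transform of $\psi$ times the impulse response of $F$, which is a distribution supported in $[0,\infty)$. On a vertical line, $\mathcal T_\psi F$ is a convolution of $\hat\psi$ with the boundary values of $F$. The Cauchy--Schwarz inequality and the product rule give, for every real $a$,
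\begin{equation}\label{trunc}
\|\mathcal T_\psi F\|_{H_a}\le\|\psi\e^{(\omega-a)t}\|_{H^1(\mathbb R)}\|F\|_{H_\omega},\qquad
s\mathcal T_\psi F=\mathcal T_\psi(sF)+\mathcal T_{\psi'}F .
\end{equation}
If $\psi=1$ near $[0,h]$, then $F-\mathcal T_\psi F$ has delay $h$. Put $\sigma=\omega+1$.

\begin{lemma}\label{lem:delay}
There is $K_1=K^{O(1)}$, $K_1\ge K$, such that every $G\in\mathcal G(K,\Omega)$ has a controller $C$ with delay $1$ for which, with $P$ as in \eqref{PC},
\[
\|C\|_{H_\sigma}\le\tfrac1{2K},\qquad\|sC\|_{H_\sigma}\le K_1\Omega,\qquad1+\|P\|_{H_{-\mu}}\le K_1 .
\]
\end{lemma}

\begin{proof}
Let $P^\circ$ be given by Definition~\ref{def:class}. Put $Q^\circ=I-P^\circ$, $F=[G;I]P^\circ_u$ and $P_0=[I;0][I,-G]$. By \eqref{P}, $P^\circ=P_0+F$ and $Q^\circ FP^\circ=F$. For $h\ge1$, take $\psi$ supported in $[-1,h+1]$ and equal to one near $[0,h]$, with $|\psi|\le1$ and $|\psi'|\le2$. Define
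\[
P=P^\circ-Q^\circ(\mathcal T_\psi F)P^\circ=P_0+Q^\circ(F-\mathcal T_\psi F)P^\circ .
\]
The first expression shows that $P$ satisfies \eqref{P} and that $\|P\|_{H_{-\mu}}\lesssim K^4\e^{(\omega+\mu)h}$. The second shows that $P-P_0$ has delay $h$ and that $\|P-P_0\|_{H_\sigma}\lesssim K^4\sqrt h\,\e^{-h}$. Choose $h\lesssim\ln K$ so that the last norm is at most $1/(4K)$.

The first block column of $P$ then satisfies $\|X^{-1}\|_{H_\sigma}\le2$ and $\|Y\|_{H_\sigma}\le1/(4K)$, and $Y$ has delay $h$. Since $X-GY=I$, \eqref{PC} holds with $C=YX^{-1}$. Finally $\|sF\|_{H_\omega}\le2K\Omega$, so \eqref{trunc} bounds $sY$, and hence $sC$, by $K^{O(1)}\Omega$.
\end{proof}

From now on one such pair $(C,P)$ is attached to each $G$ in the class.

\subsection{Smoothed Spectra}
For a signal with $\|z\|_a<\infty$, define
\[
E_a[z]=\mathcal S\big(|\hat z(a+\ii\,\cdot)|^2\big),\qquad\text{where}\quad
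(\mathcal Sf)(\xi)=\frac1\pi\int_{\mathbb R}\frac{f(\xi')\,d\xi'}{1+(\xi-\xi')^2}.
\]

\begin{lemma}\label{lem:spec}
The function $E=E_a[z]$ satisfies
\begin{equation}\label{slow}
\int_{\mathbb R}E=2\pi\|z\|_a^2,\qquad E(\xi')\le2\big(1+(\xi-\xi')^2\big)E(\xi),\qquad\mathcal SE\le2E .
\end{equation}
If $z$ vanishes for $t<0$, then for every real $a'$ and every scalar function $\chi$ for which the right side is finite,
\begin{equation}\label{mult}
|\widehat{\chi z}(a'+\ii\xi)|\le\|\chi\e^{(a-a')t}\|_{H^1(0,\infty)}\sqrt{E(\xi)} .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Plancherel's theorem. The second follows from $1+(x+x')^2\le2(1+x^2)(1+x'^2)$. The third holds because $\mathcal S^2$ has the kernel $2/(\pi(4+\xi^2))$.

For \eqref{mult}, let $\psi$ be the even extension of $\chi\e^{(a-a')t}$ from $(0,\infty)$. Then
\[
\widehat{\chi z}(a'+\ii\xi)=\frac1{2\pi}\int\hat\psi(\ii\xi-\ii\xi')\,\hat z(a+\ii\xi')\,d\xi' .
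\]
Apply the Cauchy--Schwarz inequality with the weight $1+(\xi-\xi')^2$.
\end{proof}

\section{Model-Free Performance-Barrier Event-Triggered Control}\label{sec:petc}

The controller is idle while $V=V[z]$ is well below the barrier. Otherwise it runs an episode of probing, fitting and feedback. Its parameters are integers $\ell\ge1$ and $L>(m+1)\ell$, numbers $\delta,\eta,\theta\in(0,1)$, and $\Omega_1=1+8K_1\Omega/\delta$. Let $\chi_\tau$ be the function that equals $1$ for $t\le\tau-1$, equals $0$ for $t\ge\tau$, and is affine in between. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

\begin{definition}\label{def:etc}
Episodes occupy the intervals $[T_k,T_k+L)$, where $T_0=0$ and
\begin{equation}\label{trigger}
T_{k+1}=\inf\{t\ge T_k+L:\ V(t)\ge\theta\e^{-\gamma t}\varrho[z](t)\},\qquad\inf\emptyset=\infty .
\end{equation}
We set $U=0$ outside the episodes, and throughout an episode with $V(T_k)=0$. In any other episode, move the time origin to $T_k$. Put $z^-=z_{|0}$, $y^+=y1_{t\ge0}$ and $r=V(0)=\|z^-\|_{-\beta}$, and proceed as follows.

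\emph{1) Probing.} Let $E=E_{-\beta}[z^-]$. Let $g_0$ be its minimum-phase spectral factor: $\hat g_0$ is outer on $\re s>\sigma$, with $|\hat g_0(\sigma+\ii\xi)|^2=E(\xi)$. Put $\hat g=\hat g_0/(1+s/\Omega_1)$, so that $g=g_0$ if $\Omega=\infty$. The probe of the $j$th input is
\[
g_j(t)=\e^{(\sigma+2)j\ell}g(t-j\ell),\qquad j=1,\dots,m .
\]

\emph{2) Fitting.} At time $t_c=(m+1)\ell$, form the matrix $G^e(\xi)$ with columns
\[
G^e(\xi)e_j=\frac{\widehat{\chi_{(j+1)\ell}\,y^+}(\sigma+1+\ii\xi)}{\hat g_j(\sigma+1+\ii\xi)} .
\]
For $G'\in\mathcal G(K,\Omega)$ let
\[
\mathcal B(G')=\Big\{|\xi|\le\Omega_1:\ \max_{|\xi'-\xi|\le1}\|G'(\sigma+1+\ii\xi')-G^e(\xi')\|>\delta\Big\},\qquad J(G')=\int_{\mathcal B(G')}E .
\]
By any fixed rule, select $\bar G\in\mathcal G(K,\Omega)$ with $J(\bar G)\le\inf J+\eta^2r^2$. Let $(\bar C,\bar P)$ be the pair attached to $\bar G$.

\emph{3) Continuous-time command.} With $\chi=\chi_{t_c+1}$, put
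\begin{equation}\label{Uc}
U^c=\chi\sum_{j=1}^mg_je_j+\bar C\big((1-\chi)y^+\big).
\end{equation}

\emph{4) Events.} At each time $i=0,\dots,L-1$, divide $[i,i+1)$ into equal cells and let $U$ be the mean of $U^c$ on each cell. Use the smallest number of cells for which
\begin{equation}\label{hold}
\|U-U^c\|_{L^2(i,i+1)}\le\eta V(i).
\end{equation}
\end{definition}

These steps are well defined. The function $E$ is even, positive and integrable, and \eqref{slow} gives $|\ln E(\xi')-\ln E(\xi)|\le\ln(2+2(\xi-\xi')^2)$. Hence a real spectral factor exists, with $\|g_0\|_\sigma=r$. Moreover $\ln|\hat g_0(\sigma+1+\ii\xi)|^2=(\mathcal S\ln E)(\xi)$ differs from $\ln E(\xi)$ by at most $\ln8$. Therefore
\begin{equation}\label{gj}
\begin{gathered}
|\hat g_j(\sigma+\ii\xi)|\le\e^{2j\ell}\sqrt{E(\xi)},\qquad|\hat g_j(\sigma+1+\ii\xi)|\lesssim\e^{j\ell}\sqrt{E(\xi)},\\
|\hat g_j(\sigma+1+\ii\xi)|\gtrsim\e^{j\ell}\sqrt{E(\xi)}\quad\text{for }|\xi|\le\Omega_1+1 .
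\end{gathered}
\end{equation}
Since $\bar C$ has delay $1$, the second term of \eqref{Uc} vanishes before $t_c+1$, and $U^c$ on $[i,i+1)$ is known at time $i$. Since $V(i)\ge\e^{-\beta i}r>0$, finitely many cells suffice in \eqref{hold}. The controller is thus causal, and the closed loop has a unique, global, Zeno-free solution.

We now analyze one episode with $r>0$, in its own time variable. Let $G$ be the true plant and $(C,P)$ its pair. The signal
\begin{equation}\label{w}
w=Pz=[X;Y]y_0
\end{equation}
does not depend on the input, and we treat it as noise. So we do the holding error $d=(U-U^c)1_{[0,L)}$. Put
\[
n^2=\|w_{|L}\|_{-\beta}^2+\|d\|_{-\beta}^2,\qquad E_n=E_{-\beta}[w_{|L}]+E_{-\beta}[d],\qquad E_*=E+E_n .
\]
Here $w_{|L}$ includes the part of $w$ before the episode. The signal $\tilde w=w_{|L}-Pz^-$ vanishes for $t<0$ and equals $P(z-z^-)$ for $t<L$. By \eqref{P},
\begin{equation}\label{local}
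y^+=GU^c+\tilde y_0\quad\text{on }[0,L),\qquad\text{where }\ \tilde y_0=Gd+[I,-G]\tilde w .
\end{equation}
We have $E_{-\beta}[\tilde w]\lesssim K_1^2E_*$. Applying \eqref{mult} with $\chi=1$ to $\tilde w$ and to $d$, we get
\begin{equation}\label{free}
|\widehat{\tilde y_0}(a+\ii\xi)|\lesssim K_1^2\sqrt{E_*(\xi)},\qquad a\in\{\sigma,\sigma+1\}.
\end{equation}
The effect of the model error is described by
\[
\Delta=\bar P(I-P)\bar P,\qquad\|\Delta\|_{H_{-\mu}}\le K_1^3 .
\]
The next lemma shows that $\Delta$ is small, except on a set of frequencies whose energy is bounded by that of the noise. Put $\varepsilon=\frac12\e^{-(\sigma+\beta)}$.

\begin{lemma}\label{lem:fit}
One can choose $\delta$ with $1/\delta=K^{O(1)}$, and $\ell\lesssim\ln K$, independently of $L,\eta,\Omega$, so that in every episode with $r>0$ there is a measurable set $\mathcal B\subset\mathbb R$ with
\[
\int_{\mathcal B}E_*\lesssim n^2+\eta^2r^2,\qquad\|\Delta(-\beta+\ii\xi)\|\le\varepsilon\quad\text{for }\xi\notin\mathcal B .
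\]
\end{lemma}

\begin{proof}
\emph{Step 1: accuracy of $G^e$.} By \eqref{local}, $y^+$ coincides on $[0,(j+1)\ell]$ with
\[
y_j=G\sum_{i\le j}g_ie_i+\tilde y_0 .
\]
From \eqref{gj} and \eqref{free},
\[
|\hat y_j(\sigma+\ii\xi)|\lesssim K_1^2\e^{2j\ell}\sqrt{E_*(\xi)},\qquad
|(\hat y_j-\hat g_jGe_j)(\sigma+1+\ii\xi)|\lesssim K_1^2\e^{(j-1)\ell}\sqrt{E_*(\xi)} .
\]
We also have $\|(1-\chi_{(j+1)\ell})\e^{-t}\|_{H^1(0,\infty)}\lesssim\e^{-(j+1)\ell}$ and $\mathcal SE_*\le2E_*$. By the first bound and \eqref{mult}, the transform of $(1-\chi_{(j+1)\ell})y_j$ at $\sigma+1+\ii\xi$ is therefore also $\lesssim K_1^2\e^{(j-1)\ell}\sqrt{E_*(\xi)}$. Dividing by $\hat g_j$ gives
\[
\|G^e(\xi)-G(\sigma+1+\ii\xi)\|\lesssim K_1^2\e^{-\ell}\sqrt{E_*(\xi)/E(\xi)},\qquad|\xi|\le\Omega_1+1 .
\]
If $E_n(\xi)\le E(\xi)$, then \eqref{slow} gives $E_*/E\le32$ on $[\xi-1,\xi+1]$. Given $\delta$, we can thus choose $\ell\lesssim\ln(K_1/\delta)$ so that $\mathcal B(G)\subset\{E_n>E\}$.

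Put $\mathcal B=\{E_n>E\}\cup\mathcal B(\bar G)$. Then
\[
J(G)\le\int_{\{E_n>E\}}E\le\int_{\mathbb R}E_n=2\pi n^2,\qquad J(\bar G)\le J(G)+\eta^2r^2 .
\]
This proves the first claim.

\emph{Step 2: $\Delta$ on the line $\re s=\sigma+1$.} On this line we have
\[
I-P=[G;I](I-CG)^{-1}[-C,I],\qquad\bar P[G;I]=\bar P[G-\bar G;0],\qquad\bar P=[I;\bar C]\bar P_y .
\]
Hence
\[
\Delta=\bar P[G-\bar G;0](I-CG)^{-1}(\bar C-C)\bar P_y,\qquad\|\Delta\|\le2K_1^2\|G-\bar G\|\,\|C-\bar C\| .
\]
Fix $\xi\notin\mathcal B$ and consider the segment $I_\xi=\sigma+1+\ii[\xi-1,\xi+1]$. If $|\xi|\le\Omega_1$, then $\|G-\bar G\|\le2\delta$ and $\|C-\bar C\|\le1/K$ on $I_\xi$. If $|\xi|>\Omega_1$, then $\|G-\bar G\|\le2K$ and $\|C-\bar C\|\le2K_1\Omega/(\Omega_1-1)=\delta/4$ on $I_\xi$. In both cases $\|\Delta\|\le K_1^3\delta$ on $I_\xi$.

\emph{Step 3: analytic continuation.} Let $\vartheta>0$ be the harmonic measure of $I_\xi$, seen from $-\beta+\ii\xi$, in the domain $\{\re s>-\mu\}\setminus I_\xi$. It depends only on $\omega,\mu,\beta$. By the two-constants theorem \cite{ransford}, a function that is analytic and bounded by $1$ on the half-plane, and bounded by $\delta$ on $I_\xi$, is bounded by $\delta^\vartheta$ at $-\beta+\ii\xi$. Apply this to $\langle\Delta x,x'\rangle/K_1^3$ for unit vectors $x,x'$. We get $\|\Delta(-\beta+\ii\xi)\|\le K_1^3\delta^\vartheta$. It remains to choose $\delta=(\varepsilon/K_1^3)^{1/\vartheta}$.
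\end{proof}

\begin{lemma}\label{lem:episode}
With $\delta,\ell$ as in Lemma~\ref{lem:fit}, one can choose $L\lesssim\ln K$, $\eta$ with $1/\eta=K^{O(1)}$, and constants $1\le M_1,M_2\le K^{O(1)}$ such that $M_1\e^{-(\beta-\gamma)L}\le\frac12$ and, in every episode,
\begin{equation}\label{episode}
\e^{\beta t}V(t)\le M_1V(0)+M_2V[w](L),\qquad0\le t\le L .
\end{equation}
\end{lemma}

\begin{proof}
Let $r>0$. The constants $K_2,K_3,K_4$ below are $K^{O(1)}$ and do not depend on $L,\eta,\Omega$. For the analysis, continue $y^+$ and $U^c$ beyond $L$ by imposing \eqref{Uc} and \eqref{local} for all $t\ge0$. Split $[y^+;U^c]=z^a+z^b$, where
\[
z^a=[y^a;U^a]=\Big[\chi y^+;\ \chi\sum_jg_je_j\Big],\qquad z^b=[I;\bar C]y^b,\qquad y^b=(1-\chi)y^+ .
\]

\emph{Step 1: a crude bound at each frequency.} The feedback term of \eqref{Uc} vanishes on the support of $\chi$. Hence
\[
y^a=\chi(GU^a+\tilde y_0),\qquad y^b=(I-G\bar C)^{-1}(GU^a+\tilde y_0-y^a),
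\]
and $\|G\bar C\|_{H_\sigma}\le\frac12$. Apply Lemma~\ref{lem:spec} first to $U^a$ and then to $y^a$, using \eqref{gj}, \eqref{free} and $t_c\lesssim\ln K$. This gives
\[
|\hat z^a(-\beta+\ii\xi)|+|\hat z^a(\sigma+\ii\xi)|+|\hat z^b(\sigma+\ii\xi)|\le K_2\sqrt{E_*(\xi)} .
\]
In particular $\|z^a\|_{-\beta}\le K_2(r+n)$. One more use of Lemma~\ref{lem:spec} gives
\begin{equation}\label{crude}
|\widehat{\chi_{t+1}z^b}(-\beta+\ii\xi)|\lesssim K_2\e^{(\sigma+\beta)t}\sqrt{E_*(\xi)},\qquad t\ge0 .
\end{equation}

\emph{Step 2: a small-gain argument outside $\mathcal B$.} By \eqref{local}, $[I,-G]z^b=[I,-G](\tilde w-z^a-[0;d])$. Hence $Pz^b=P(\tilde w-z^a-[0;d])$. Since also $z^b=\bar Pz^b$,
\[
z^b=\Delta z^b+\bar PP(\tilde w-z^a-[0;d]).
\]
Let $\Phi(t)=\|z^b_{|t}\|_{-\beta}$. By causality, $\Delta z^b=\Delta(\chi_{t+1}z^b)$ on $[0,t]$. Apply Plancherel's theorem on the line $\re s=-\beta$. Outside $\mathcal B$ use $\|\Delta\|\le\varepsilon$. On $\mathcal B$ use \eqref{crude} and the first claim of Lemma~\ref{lem:fit}. We obtain
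\[
\Phi(t)\le\varepsilon\Phi(t+1)+K_3\e^{(\sigma+\beta)t}(n+\eta r)+K_3(r+n),\qquad t\ge0 .
\]
Now $\varepsilon\e^{\sigma+\beta}=\frac12$, and $\varepsilon^j\Phi(t+j)\to0$ by \eqref{crude}. Iterating the inequality gives
\[
\Phi(t)\le2K_3\e^{(\sigma+\beta)t}(n+\eta r)+2K_3(r+n).
\]

\emph{Step 3: choice of $L$ and $\eta$.} Let $Z=\|z_{|L}\|_{-\beta}$, so that $\e^{\beta t}V(t)\le Z$ on $[0,L]$. Since $Z\le r+\|z^a\|_{-\beta}+\Phi(L)+\|d\|_{-\beta}$, there is $K_4\ge K$ with
\[
Z\le K_4r+K_4\e^{(\sigma+\beta)L}(n+\eta r).
\]
By \eqref{hold}, $\|d\|_{-\beta}\le\eta\e^\beta\sqrt L\,Z$. Also $r\le Z$ and $\|w_{|L}\|_{-\beta}=\e^{\beta L}V[w](L)$. Put $M_1=2K_4$, and let $L$ be the least integer above $t_c$ with $M_1\e^{-(\beta-\gamma)L}\le\frac12$. Then define $\eta$ by
\[
\eta K_4\e^{(\sigma+\beta)L}(1+\e^\beta\sqrt L)=\tfrac12 .
\]
Absorbing $Z/2$ into the left side proves \eqref{episode} with $M_2=2K_4\e^{(\sigma+2\beta)L}$.

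If $r=0$, then $z^-=0$ and $U=0$, and $y=[I,-G]w_{|L}$ on $[0,L)$. Hence $Z\le2K\e^{(\sigma+\beta)L}\|w_{|L}\|_{-\beta}$, and \eqref{episode} holds again.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $m\ge1$, $\omega\ge0$ and $0<\gamma<\beta<\mu$. There is an exponent $\kappa$, depending only on these numbers, with the following property. Let $p\ge1$, $K\ge2$ and $1\le\Omega\le\infty$. Use the controller of Definition~\ref{def:etc} with the parameters of Lemmas~\ref{lem:fit} and~\ref{lem:episode} and with $\theta=1/(2M_1)$. Then, for every $G\in\mathcal G(K,\Omega)$ and every $y_0$:
\begin{enumerate}
\item[(i)] the closed loop has a unique global solution and is Zeno-free;
\item[(ii)] $\varrho[z](t)\le K^\kappa\varrho[z^*](t)$ for all $t\ge0$ and all comparison trajectories $z^*$;
\item[(iii)] if $\Omega<\infty$, any two events are at least $K^{-\kappa}/\Omega$ apart.
\end{enumerate}
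\end{theorem}

\begin{proof}
Part (i) was shown after Definition~\ref{def:etc}.

(ii) Fix $z^*$ and a time $t_*$. Replace $y_0$ by $[I,-G]z^*_{|t_*}$. By causality this does not change the closed loop on $[0,t_*]$. Now \eqref{w} gives $w=Pz^*_{|t_*}$, so
\[
W:=\sup_{t\ge0}\e^{\gamma t}V[w](t)\le K_1\varrho[z^*](t_*).
\]
Write $\varrho=\varrho[z]$ and $r_k=\e^{\gamma T_k}V(T_k)$. In the original time variable, Lemma~\ref{lem:episode} gives
\begin{equation}\label{ep2}
\e^{\gamma t}V(t)\le M_1\e^{-(\beta-\gamma)(t-T_k)}r_k+M_2W,\qquad T_k\le t\le T_k+L .
\end{equation}
If $T_{k+1}=T_k+L$, then $r_{k+1}\le r_k/2+M_2W$. If $T_k+L<T_{k+1}<\infty$, then $r_{k+1}=\theta\varrho(T_{k+1})$, by \eqref{trigger} and continuity. Since $r_0=0$ and $\varrho$ is nondecreasing, induction gives
\[
r_k\le\max\{\theta\varrho(T_k),\,2M_2W\}.
\]
Substituting this into \eqref{ep2}, we get
\[
\e^{\gamma t}V(t)\le\tfrac12\varrho(t)+(2M_1+1)M_2W
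\]
during the episodes. Between episodes the same bound follows from \eqref{trigger}. Taking the maximum over $[0,t_*]$ gives $\varrho(t_*)\le2(2M_1+1)M_2K_1\varrho[z^*](t_*)$.

(iii) Consider an episode with $r>0$, in its own time variable. We have $\|\dot g\|_\sigma\le\Omega_1r$, $\Omega_1\le K^{O(1)}\Omega$ and $\|s\bar C\|_{H_\sigma}\le K_1\Omega$. On $[i,i+1)$ the feedback term of \eqref{Uc} depends only on $y^+_{|i}$. Since $L\lesssim\ln K$,
\[
\|\dot U^c\|_{L^2(i,i+1)}\le K^{O(1)}\Omega\big(r+\|y\|_{L^2(0,i)}\big)\le K^{O(1)}\Omega V(i).
\]
By Poincar\'e's inequality, $\nu$ cells give a holding error of at most $\|\dot U^c\|_{L^2(i,i+1)}/\nu$. So \eqref{hold} needs at most $K^{O(1)}\Omega$ cells. Events occur only at endpoints of cells. Finally, $U=0$ during the first time unit of each episode, so events of different episodes are at least one unit apart.
\end{proof}

The closed-loop bound in Definition~\ref{def:class} cannot be dropped, whatever controller is used. The proof follows the principle that nonlinear feedback does not improve induced norms for a known linear plant \cite{khargonekar}.

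\begin{theorem}\label{thm:converse}
Let $G\in H_\omega$, and suppose that some controller achieves \eqref{goal} for $G$. Then, for every $0<\alpha<\gamma$, \eqref{P} has a solution with
\[
\|P\|_{H_{-\alpha}}\le2+\Gamma\sqrt{\tfrac{\beta-\alpha}{\gamma-\alpha}} .
\]
\end{theorem}

\begin{proof}
Given $\zeta=[GU;U]$ and $\tau>0$, put $z^*=\zeta_{|\tau}$ and $y_0=[I,-G]z^*$. Then $y_0$ vanishes on $[0,\tau]$. Let $z$ be the closed-loop response to $y_0$. Comparison with the zero input in \eqref{goal} shows that $z_{|\tau}=0$. Thus $\tilde\zeta=z^*-z$ agrees with $\zeta$ on $[0,\tau]$ and satisfies $[I,-G]\tilde\zeta=0$. Its norm $\|\tilde\zeta\|_{-\alpha}$ is bounded by means of \eqref{L2}. Apply Proposition~\ref{prop:test} with $\alpha$ in place of $\mu$.
\end{proof}

Consider any family of plants that is bounded in $H_\omega$. By Theorems~\ref{thm:main} and~\ref{thm:converse}, the supremum of the rates $\gamma$ at which one controller achieves \eqref{goal} on the family, for some $\beta>\gamma$ and $\Gamma$, equals the supremum of the rates at which its members can be stabilized separately with a common closed-loop bound.

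In state-space terms, the controller needs only the constants in a stabilizability estimate and a detectability estimate.

\begin{corollary}\label{cor:state}
Consider the well-posed linear systems with $m$ inputs, $p$ outputs and $\|G\|_{H_\omega}\le K$ that have the following two properties in the absence of disturbances.
\begin{enumerate}
\item[(a)] For every initial state $x_0$, some input gives $\|z\|_{-\mu}\le K\|x_0\|$.
\item[(b)] Every trajectory satisfies $\|x(t)\|\le K\e^{-\mu t}(\|x_0\|+\|z_{|t}\|_{-\mu})$.
\end{enumerate}
Let disturbances $d_u$ and $d_y$ be added to the input and to the measurement. Then one Zeno-free event-triggered output feedback gives, for all these systems,
\[
\|x(t)\|\le K^{O(1)}\e^{-\gamma t}\big(\|x_0\|+\|[d_y;d_u]_{|t}\|_{-\gamma}\big).
\]
\end{corollary}

\begin{proof}
Using (b) up to time $\tau$ and (a) afterwards gives \eqref{ext} with $\Gamma_0=1+K^2$. So $G\in\mathcal G(2+K^2,\infty)$. Let $z^0$ be the trajectory in (a), and put $z^d=[d_y;-d_u]$. Then $z^*=z^0+z^d$ is a comparison trajectory, and Theorem~\ref{thm:main} together with \eqref{rhoL2} bounds $V[z]$. Now apply (b) to the true output and input $z-z^d$, using $\e^{-\mu t}\|z_{|t}\|_{-\mu}\le V[z](t)$.
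\end{proof}

\section{Application to $2\times2$ Linear Hyperbolic PDEs}\label{sec:pde}

We add an input gain, an input delay and disturbances to the plant of \cite{source}. For $x\in[0,1]$,
\begin{equation}\label{pde}
\begin{aligned}
&\partial_tu=-\lambda_1(x)\partial_xu+c_1(x)v+f_1, &&u(0,t)=qv(0,t),\\
&\partial_tv=\lambda_2(x)\partial_xv+c_2(x)u+f_2, &&v(1,t)=\rho u(1,t)+bU(t-D)+f_3(t).
\end{aligned}
\end{equation}
The measurement is $y(t)=v(0,t)+f_4(t)$. The initial state $(u^0,v^0)$ is in $L^2((0,1);\mathbb R^2)$, and $f=(f_1,\dots,f_4)$ is a signal with values in $L^2((0,1);\mathbb R^2)\times\mathbb R^2$. Solutions are understood along characteristics. Put $\phi_i(x)=\int_0^x\lambda_i^{-1}$, $\phi=\phi_1+\phi_2$ and $T=\phi(1)$.

\begin{assumption}\label{as}
We have $\lambda_i\in C^1([0,1])$ and $c_i\in C^0([0,1])$. For a known $R>1$,
\[
1/R\le\lambda_i,\,|b|\le R,\qquad|c_i|,\,|\rho|,\,|q|\le R,\qquad0\le D\le R .
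\]
\end{assumption}

\begin{theorem}\label{thm:pde}
Let $R>1$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] There are a Zeno-free controller as in Definition~\ref{def:etc} and a constant $M$, both depending only on $R$ and $\gamma$, such that every plant satisfying Assumption~\ref{as} obeys
\begin{equation}\label{iss}
\|(u,v)[t]\|+V(t)\le M\e^{-\gamma t}\|(u^0,v^0)\|+M\Big(\int_0^t\e^{-2\gamma(t-s)}\|f(s)\|^2ds\Big)^{1/2}.
\end{equation}
\item[(b)] Restrict the class to the plants for which $\lambda_i$ and $c_i$ are $R$-Lipschitz and $|\rho q|\e^{\gamma T}\le1-1/R$. Then the controller can also be chosen with a minimum dwell-time that depends only on $R$ and $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof all constants depend only on $R$ and $\gamma$. Note that $2/R\le T\le2R$. Choose $\mu>\beta>\gamma$, with $\mu$ so close to $\gamma$ that $|\rho q|\e^{\mu T}\le1-1/(2R)$ in case (b). Write $v_0(t)=v(0,t)$.

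\emph{Step 1: two energy estimates.} Take affine weights $p_1,p_2$ with $p_1(0)=p_2(1)=1$ and $p_1(1)=p_2(0)=1+2R^2$. Differentiating $\int_0^1(p_1u^2/\lambda_1+p_2v^2/\lambda_2)dx$ and applying Gronwall's lemma gives
\begin{equation}\label{fwd}
\|(u,v)[t]\|+\|v_0\|_{L^2(0,t)}\lesssim\|(u^0,v^0)\|+\|U\|_{L^2(0,t)}+\|f\|_{L^2(0,t)},\qquad t\le2R .
\end{equation}
For $t\ge\phi_1(1)$, consider the characteristic triangle with apex $(1,t)$ and base $\{0\}\times I_t$, where $I_t=(t-\phi_1(1),t+\phi_2(1))$. Integrate \eqref{pde} along characteristics from $x=0$ and apply Gronwall's lemma in $x$. This bounds the $L^2$ norm of $(u,v)(x,\cdot)$ on each slice of the triangle. The same integral formulas, evaluated at time $t$, then give
\begin{equation}\label{side}
\|(u,v)[t]\|\lesssim\|v_0\|_{L^2(I_t)}+\|f\|_{L^2(I_t)} .
\end{equation}

\emph{Step 2: the input--output relation.} The plant reduces to an integral difference equation, as in \cite{auriol}. We derive it directly in order to have uniform bounds. Let a bar denote evaluation at $(x,t-\phi_2(x))$. Then
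\begin{align*}
\bar v(x,t)&=v_0(t)-\int_0^x\frac{c_2\bar u+\bar f_2}{\lambda_2}(x',t)\,dx',\\
\bar u(x,t)&=qv_0(t-\phi(x))+\int_0^x\frac{c_1\bar v+\bar f_1}{\lambda_1}\big(x',t-\phi(x)+\phi(x')\big)\,dx' .
\end{align*}
For a zero initial state these equations hold for all real $t$. Solve them by successive substitution. For $f=0$ this gives
\[
\bar v(x,\cdot)=v_0+N_2(x,\cdot)*v_0,\qquad\bar u(x,\cdot)=qv_0(\cdot-\phi(x))+N_1(x,\cdot)*v_0,
\]
with kernels supported in $[0,\phi(x)]$. The first substitution turns the point masses into bounded densities, because $\phi'\ge2/R$. Every later substitution integrates translates of the previous kernels over $x'$, with bounded coefficients. The series therefore converges at a factorial rate in the supremum norm. In case (b) the first densities have uniformly bounded variation, and the series also converges in that norm.

Put $N=\rho N_1(1,\cdot)-N_2(1,\cdot)$ and $\tau=D+\phi_2(1)$. The boundary condition at $x=1$ yields
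\[
Ay=b\e^{-\tau s}U+w_0,\qquad A(s)=1-\rho q\e^{-Ts}-\hat N(s),
\]
where $w_0$ does not depend on $U$. The contribution of $f$ to $w_0$ is causal, and it is bounded in $\|\cdot\|_{-\gamma}$ by the same iteration. The contribution of the initial state vanishes for $t>T$ and is bounded by \eqref{fwd}. Thus
\begin{equation}\label{w0}
\|(w_0)_{|t}\|_{-\gamma}\lesssim\|(u^0,v^0)\|+\|f_{|t}\|_{-\gamma}.
\end{equation}
Choose $\omega\lesssim1$ so that $|A-1|\le\frac12$ on $\re s>\omega$ for all the plants. Then \eqref{plant} holds with $G=b\e^{-\tau s}/A$ and $y_0=A^{-1}w_0$, and $\|G\|_{H_\omega}\le2R$.

\emph{Step 3: membership in the class.} Let $A_0=1$ in case (a), and $A_0=1-\rho q\e^{-Ts}$ in case (b). In both cases $A_0^{\pm1}$ and $A_1=A/A_0$ are uniformly bounded in $H_{-\mu}$, and $F=A_1^{-1}-1$ is uniformly bounded in $H_\omega$. Fix $\psi\in C_c^\infty(\mathbb R)$ equal to one near $[0,2R]$, and put $X=(1+\mathcal T_\psi F)/A_0$. Then
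\[
1-AX=A_1(F-\mathcal T_\psi F)=(1-A_1)-A_1\mathcal T_\psi F .
\]
The first expression has delay $2R\ge\tau$. The second is uniformly bounded in $H_{-\mu}$, by \eqref{trunc}. Hence $Y=\e^{\tau s}(AX-1)/b$ is uniformly bounded in $H_{-\mu}$, and $X-GY=A^{-1}$. It follows that
\[
P=[X;Y]\,[A,-b\e^{-\tau s}]
\]
satisfies \eqref{P}. So all the plants lie in one class $\mathcal G(K,\infty)$.

In case (b), $s\hat N$ is uniformly bounded in $H_\omega$, because $N$ has bounded variation. So are $s(1-A_1)=s\hat N/A_0$ and $sF=s\hat N/A$. By \eqref{trunc}, so is $sY$. The plants of case (b) therefore lie in one class $\mathcal G(K,\Omega)$ with $\Omega<\infty$.

\emph{Step 4: conclusion.} The signal $z^*=[X;Y]w_0$ is a comparison trajectory. Theorem~\ref{thm:main}, \eqref{rhoL2} and \eqref{w0} give the bound on $V(t)$ in \eqref{iss}, and the dwell-time in case (b). For $t<\phi_1(1)$, the bound on the state follows from \eqref{fwd}. For larger $t$, set $f$ to zero after time $t$, which does not change the state at time $t$. Then use \eqref{side} and $\|v_0\|_{L^2(I_t)}\lesssim V(t+\phi_2(1))+\|f\|_{L^2(I_t)}$.
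\end{proof}

\subsection{Examples}
The plant simulated in \cite{source} has unit speeds and $\rho=q=1/2$. Suppose we know only that the speeds lie in $[0.8,1.25]$ and that $|\rho q|\le1/4$, together with bounds on the other parameters and on the Lipschitz constants. Then $T\le2.5$. Theorem~\ref{thm:pde}(b) gives ISS with a minimum dwell-time at every rate $\gamma<(\ln4)/2.5\approx0.55$.

The factor $K^\kappa$ in Theorem~\ref{thm:main} cannot in general be replaced by a constant multiple of $K$. Take two uncoupled plants that differ only in the sign of $b$:
\[
G_\pm=\frac{\pm\e^{-\tau s}}{1-a\e^{-s}},\qquad a>\e^{2\mu},\quad\tau\in\{1,2,\dots\},\quad\omega=\ln(2a).
\]
In Step 3 we may take $X=\sum_{0\le j<\tau}a^j\e^{-js}$ and $Y=\mp a^\tau$. This gives $K\lesssim(a\e^{2\mu})^\tau$, with a constant independent of $\tau$. Let $y_0=(1-a\e^{-s})^{-1}1_{[\tau,\tau+1)}$. The input $U^*=\mp1_{[0,1)}$ makes the output zero, so $\varrho[z^*]\le\e^\gamma$.

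A causal controller that satisfies \eqref{goal} for both plants has $U=0$ on $[0,\tau]$. It therefore sees the same output from both plants on $[0,2\tau]$, and applies the same input there. The two outputs then average to $y_0$ on $[0,3\tau]$, so one of the plants has $V(3\tau)\gtrsim a^{2\tau}$. Hence $\Gamma/K\gtrsim(a\e^{-2\mu})^\tau\to\infty$ as $\tau\to\infty$.

\section{Conclusion}\label{sec:concl}
For linear time-invariant plants with a fixed number of inputs and common open-loop and closed-loop bounds, a performance barrier can be kept by event-triggered output feedback without knowing the plant. The loss of rate is arbitrarily small, and the loss in the constant is polynomial. For $2\times2$ hyperbolic PDEs with coefficients in known bounds, this gives exponential ISS without knowledge of the transport speeds and without a smallness condition on the reflections. A minimum dwell-time is proved only under the additional hypotheses of Theorems~\ref{thm:main}(iii) and~\ref{thm:pde}(b). We have not optimized the exponent $\kappa$, the number of events or the cost of the fitting step, and we report no simulations. The best exponent, and a tractable fitting step with the same guarantee, remain open.

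\end{document}
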